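# KDE Paring and a Shorter Proof of Its Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** KDE paring compresses a kernel density estimate (KDE) by drawing $m$ samples from it and building a new KDE, of bandwidth $h$, on those samples. Freedman and Kisilev bounded the expected squared $L_2$ error of this procedure by a sum of four terms, through a chain of seven lemmas. In this paper, we obtain their bound by integrating a single pointwise inequality. The proof assumes that the original KDE is Lipschitz and that the kernel is a square integrable density with a finite first moment, which is less than the original proof uses. It halves the first of the four terms and removes two others. It also avoids the Taylor formula and Minkowski's inequality, on which the textbook estimate of the integrated bias rests. Finally, we treat uniform kernels on convex bodies, and we show by example that the bound can fail when no regularity is assumed.

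**Key words.** kernel density estimate, KDE paring, sampling, mean integrated squared error

**AMS subject classifications.** 62G07, 62H30, 68T10

## 1. Introduction.

A KDE stores one kernel for each data point. Algorithms which evaluate it repeatedly, such as mean shift clustering [1], therefore become expensive on large data sets. Freedman and Kisilev [4] proposed to replace a KDE $f$ on $\mathbb{R}^d$ by a smaller KDE $\hat f$, of bandwidth $h$, whose $m$ centers are drawn from $f$ itself. Their main theorem [4, Theorem 2.1] says that this takes time $O(m)$, and that the error $J=E\int(\hat f(x)-f(x))^2dx$ obeys

$$
J\le 4Ah+A^2h^2V+\frac{B}{mh^d}+\frac{ABV}{mh^{d-1}} \tag{1.1}
$$

for constants $A,B,V$ independent of $h$ and $m$. In their proof, the kernel $K$ is supported in the unit ball, $A=\sup\|\nabla f\|$, $B=\int K^2$, and $V$ is the volume of the support of $f$. These quantities are tacitly assumed to be finite.

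**1.1. Contributions.** Our main contribution is a short proof of the stronger inequality

$$
J\le 2Ah+\frac{B}{mh^d}.
$$

It holds with the same $A$ and $B$ under the assumptions just listed. With $A$ scaled by the first absolute moment of the kernel, it holds for every Lipschitz KDE whose kernel is a square integrable density with finite first moment. This includes the Gaussian kernel, for which the support of $f$ has infinite volume.

The idea is as follows. Let $g=E\hat f$. The bias $|g-f|$ is at most $Ah$, but the square of this bound cannot be integrated over $\mathbb{R}^d$. The bias is also, trivially, at most $f+g$. The *product* of the two bounds integrates to exactly $2Ah$, because $f$ and $g$ are both densities.

**1.2. Relation to prior work.** The proof in [4] expands the square in $J$ and compares $E\hat f$ with $f$ and $E\hat f^2$ with $f^2$. This calls for a double sum over the samples, whose diagonal and off-diagonal parts are estimated separately. The standard pointwise estimate $|g-f|\le Ah$ appears there as Lemma 3.3, and Lemma 3.4 integrates it against $f$. The sum $f+g$ appears in Lemma 3.5, but it is replaced by $2f+Ah$ before integration, which brings in $V$. We reprove the pointwise estimate in one line and invoke none of these lemmas.

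The shortest earlier route to (1.1) that we know is the textbook analysis of the mean integrated squared error, which goes back to Rosenblatt [8]. See Tsybakov [9, Propositions 1.4 and 1.5] and, for a recent second order version, Kabgani and Lotfian [6, section 3]. One splits the error into variance and squared bias. To adapt the bias estimate to the present setting, one proceeds in four steps:

1. write the increments of $f$ as integrals of $\nabla f$ along segments;
2. apply Minkowski's integral inequality (or Jensen's inequality) along the segment;
3. apply it again over the kernel, and use translation invariance to reach $h^2\int\|\nabla f\|^2$;
4. bound the last integral by $A^2V$.

We keep the classical splitting and the classical variance estimate, and we replace these four steps by the product described above. This has three advantages. First, nothing is differentiated. Second, no convexity inequality is needed beyond the triangle inequality. Third, the support of $f$ plays no role. The textbook route has an advantage of its own: its squared bias term is of order $h^2$, which for small $h$ is better than either (1.1) or our bound. The product step is an instance of the familiar inequality $\|u\|_2^2\le\|u\|_\infty\|u\|_1$. What we add is the observation that it suffices for the paring theorem, which we have not seen in the literature.

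Other approaches are less closely related. Hjort and Ushakov [5] derive finite sample bounds in one dimension from characteristic functions, and van Eeden [10] studies the asymptotic error for discontinuous densities. Sparse kernel means [2] and coresets [7] also compress a KDE, but they do so by selecting centers from the data and keeping the bandwidth.

**1.3. Paper outline.** Section 2 recalls the construction, states the theorem, and explains why it contains the result of [4]. Section 3 gives the complete proof. Section 4, on which that proof does not depend, presents two variants and a counterexample. Section 5 concludes.

## 2. The paring bound.

In this section, we fix notation, state the theorem, and compare its hypotheses and constants with those of [4].

**2.1. A brief review of KDE paring.** A *kernel* is a probability density $K$ on $\mathbb{R}^d$ for which

$$
B=\int K^2(z)\,dz\qquad\text{and}\qquad \rho=\int\|z\|K(z)\,dz
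$$

are finite. Points $x_1,\dots,x_n$ and a positive definite matrix $\mathbf H$ determine the KDE

$$
f(x)=\frac1n\sum_{i=1}^n|\mathbf H|^{-1/2}K\big(\mathbf H^{-1/2}(x-x_i)\big).
$$

The procedure of [4] draws indices $r_1,\dots,r_m$ uniformly from $\{1,\dots,n\}$ and vectors $\delta_1,\dots,\delta_m$ from $K$, all independently. It returns

$$
\hat f(x)=\frac1m\sum_{j=1}^mK_h(x-\hat x_j),\qquad \hat x_j=x_{r_j}+\mathbf H^{1/2}\delta_j,
$$

where $K_h(z)=h^{-d}K(z/h)$. (Our $h$ is written $\hat h$ in [4].) As in [4], the dimension is fixed and each random draw has unit cost.

**2.2. The error of the pared KDE.** Our main result is the following.

**Theorem 2.1.** *Let $f$ be a KDE as in section 2.1 which satisfies $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y$, and let $A\ge\rho L$. Then for every $m\ge1$ and $h>0$, the KDE $\hat f$ is constructed in time $O(m)$, and*

$$
J=E\int\big(\hat f(x)-f(x)\big)^2dx\;\le\;2Ah+\frac{B}{mh^d}. \tag{2.1}
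$$

*In particular, (1.1) holds for every $V\ge0$.*

*Proof.* See section 3. ∎

Two normalizations of the kernel occur in [4], and the theorem covers both.

- The proof in [4] takes $K$ to be supported in the unit ball. Then $\rho\le1$, so we may choose $A=L=\sup\|\nabla f\|$. This gives (1.1) with exactly the constants of that proof.
- The definition in [4] asks instead for zero mean and identity covariance. Then $\rho\le\sqrt d$, and (1.1) holds with $A=\sqrt d\,L$, which is independent of $h$ and $m$, as required. Section 4.2 shows that the factor $\sqrt d$ can be dropped.

The Lipschitz hypothesis corresponds to the finiteness of $A$ in [4]. It holds whenever $K$ is Lipschitz, and so for the Gaussian and Epanechnikov kernels. Section 4.3 shows that some hypothesis of this kind is unavoidable.

**2.3. The choice of bandwidth.** The right side of (2.1) is smallest at $h^*=(dB/(2Am))^{1/(d+1)}$, where it equals $2A(1+1/d)h^*$. The scaling $m^{-1/(d+1)}$ was obtained in [4, section 2.4] by neglecting the two terms containing $V$ for large $m$ and small $h$. With (2.1), no such approximation is needed.

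## 3. Proof of Theorem 2.1.

Let $X$ and $Z$ be independent, with densities $f$ and $K$. Their combination $X+hZ$ has the density $g=K_h*f$, which can be written in two ways:

$$
g(x)=E\,K_h(x-X)=E\,f(x-hZ). \tag{3.1}
$$

**Lemma 3.1.** *Under the hypotheses of Theorem 2.1, for every $x$,*

$$
E\big(\hat f(x)-f(x)\big)^2\le Ah\,\big(f(x)+g(x)\big)+\frac1m\,E\,K_h^2(x-X).
$$

*Proof.* Given $r_j=i$, the density of $\hat x_j$ is the $i$th of the $n$ kernels averaged in $f$, so $\hat x_j$ has density $f$. Thus $\hat f(x)$ is the average of $m$ independent copies of $K_h(x-X)$, each of mean $g(x)$, and

$$
E\big(\hat f(x)-f(x)\big)^2=\big(g(x)-f(x)\big)^2+\frac1m\operatorname{Var}K_h(x-X). \tag{3.2}
$$

The variance is at most the second moment. For the first term, multiply the two inequalities

$$
\begin{aligned}
|g(x)-f(x)|&\le E\,|f(x-hZ)-f(x)|\le Lh\rho\le Ah,\\
|g(x)-f(x)|&\le f(x)+g(x). \qquad\blacksquare
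\end{aligned}
$$

*Proof of Theorem 2.1.* Each of the $m$ centers costs $O(1)$ time. Now integrate Lemma 3.1 over $x$, exchanging integral and expectation since the integrands are nonnegative. We have $\int(f+g)=2$, and $\int K_h^2(x-X)\,dx=B/h^d$ for every value of $X$. This is (2.1). ∎

## 4. Variants and limitations.

In this section, we examine three situations which lie outside the proof in [4]. Identity (3.2) does not use the Lipschitz hypothesis. Integrating it shows that every KDE as in section 2.1 satisfies

$$
\int(g-f)^2\;\le\;J\;\le\;\int(g-f)^2+\frac{B}{mh^d}. \tag{4.1}
$$

It therefore suffices to study $\int(g-f)^2$.

**4.1. Variant: Uniform kernels.** The uniform kernel is among those suggested in [4], but it makes $f$ discontinuous. The product argument still applies, with the roles of the two factors exchanged: now the supremum of $|g-f|$ is bounded and its integral is small.

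**Proposition 4.1.** *Let $K$ be the uniform density on a convex body $C_0$, and let $C=\mathbf H^{1/2}C_0$ have volume $\omega$ and diameter $D$. Then (2.1) holds with $A=\rho D^{d-1}/\omega^2$.*

*Proof.* The function $f$ is an average of translates of $\mathbf 1_C/\omega$. Hence $f$ and $g$ take values in $[0,1/\omega]$, and $|g-f|\le1/\omega$.

Fix $v\ne0$. A line parallel to $v$ meets $C$ in an interval, which differs from its translate by $v$ on a set of length at most $2\|v\|$. The projection of $C$ onto $v^\perp$ fits in a cube of side $D$. Thus $\int|\mathbf 1_C(x-v)-\mathbf 1_C(x)|\,dx\le2\|v\|D^{d-1}$, and so

$$
\int|g-f|\le E\int|f(x-hZ)-f(x)|\,dx\le\frac{2\rho hD^{d-1}}{\omega}.
$$

Multiplying the two bounds gives $\int(g-f)^2\le2Ah$. ∎

**4.2. Variant: A constant independent of the dimension.** For kernels with identity covariance, a little calculus removes the factor $\sqrt d$ of section 2.2.

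**Proposition 4.2.** *Let the kernel $K$ have zero mean and identity covariance, and let $f$ be Lipschitz with constant $L$. Then (2.1) holds with $A=L$.*

*Proof.* For $a,b\ge0$ we have $(a-b)^2\le|a-b|(a+b)=|a^2-b^2|$. By (3.1) and Jensen's inequality,

$$
\big(g(x)-f(x)\big)^2\le E\,\big|f^2(x-hZ)-f^2(x)\big|.
$$

A Lipschitz function is differentiable almost everywhere (Rademacher's theorem [3]), and $f^2$ is absolutely continuous on segments. Hence, for each $z$ and almost every $x$,

$$
\big|f^2(x-hz)-f^2(x)\big|\le2\int_0^hf(x-tz)\,|z\cdot\nabla f(x-tz)|\,dt.
$$

Integrate over $x$ and average over $z$. Since $E|Z\cdot u|\le(E(Z\cdot u)^2)^{1/2}=\|u\|$ for every vector $u$, we obtain

$$
\int(g-f)^2\le2h\int f(x)\,E|Z\cdot\nabla f(x)|\,dx\le2Lh. \qquad\blacksquare
$$

**4.3. An example.** The statement of [4, Theorem 2.1] does not mention the regularity that its proof uses. The following example shows that regularity cannot simply be omitted.

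**Proposition 4.3.** *There is a KDE on $\mathbb{R}$, whose kernel is square integrable and compactly supported with zero mean and unit variance, for which no finite constants $A,B,V$ make (1.1) true for all $m$ and $h$.*

*Proof.* Let $K(z)=c|z|^{-1/4}$ for $0<|z|\le a$ and $K(z)=0$ elsewhere, where $a=\sqrt{11/3}$ and $c$ makes the integral equal to $1$. This kernel has the stated properties. Take $n=1$, $x_1=0$, and $\mathbf H=1$, so that $f=K$. By (3.1) and the Cauchy–Schwarz inequality,

$$
g(x)^2\le\|K\|_2^2\int_{-a}^ac^2|x-hz|^{-1/2}dz\le\gamma^2h^{-1/2},\qquad \gamma=2ca^{1/4}\|K\|_2,
$$

because the integral is largest at $x=0$.

Put $\varepsilon=(c/(2\gamma))^4$ and let $h\le a/\varepsilon$. For $0<|x|\le\varepsilon h$ we have $f(x)\ge2\gamma h^{-1/4}$, and hence $f(x)-g(x)\ge\gamma h^{-1/4}$. By (4.1), $J\ge2\varepsilon\gamma^2\sqrt h$ for every $m$. But with $m=\lceil h^{-2}\rceil$, the right side of (1.1) is $O(h)$ as $h\to0$. ∎

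## 5. Conclusion.

For Lipschitz KDEs, the paring theorem of Freedman and Kisilev follows by integrating one pointwise inequality. The simplification comes from the fact that the mean of the pared KDE is itself a density, so that the Lipschitz estimate is needed for only one of the two factors of the squared bias. The resulting bound is smaller than the original and does not involve the support of the KDE.

## REFERENCES

[1] D. Comaniciu and P. Meer, *Mean shift: A robust approach toward feature space analysis*, IEEE Trans. Pattern Anal. Mach. Intell., 24 (2002), pp. 603–619.

[2] E. Cruz Cortés and C. Scott, *Sparse approximation of a kernel mean*, preprint, arXiv:1503.00323, 2015.

[3] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[4] D. Freedman and P. Kisilev, *KDE paring and a faster mean shift algorithm*, SIAM J. Imaging Sci., 3 (2010), pp. 878–903.

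[5] N. L. Hjort and N. G. Ushakov, *Upper bounds for the I-MSE and max-MSE of kernel density estimators*, report, University of Oslo, 1999; arXiv:2602.20815.

[6] A. Kabgani and E. Lotfian, *Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation*, preprint, arXiv:2605.20550, 2026.

[7] J. M. Phillips and W. M. Tai, *Near-optimal coresets of kernel density estimates*, preprint, arXiv:1802.01751, 2018.

[8] M. Rosenblatt, *Remarks on some nonparametric estimates of a density function*, Ann. Math. Statist., 27 (1956), pp. 832–837.

[9] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[10] C. van Eeden, *Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous*, Ann. Inst. Statist. Math., 37 (1985), pp. 461–472.
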